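# Safe Linear-Quadratic Dual Control without a Known Stabilizer: One Memoryless Feedback for All Stabilizable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning scheme for linear-quadratic control is bounded-cost safe if, whatever data it has seen, the policy it deploys has finite average cost. Existing schemes achieve this by falling back on a known stabilizing gain. We show that no such knowledge is needed. For given dimensions, we construct one smooth static feedback $u=f(x)$ that has finite cost on *every* stabilizable discrete-time linear system with nondegenerate Gaussian noise. A randomized version, also memoryless and time-invariant, does the same for arbitrary disturbances with $2+\epsilon$ bounded moments. On any compact set of stabilizable systems, the randomized construction gives exponential stability and finite gain in every moment, although deterministic static stabilization of such sets is impossible in general. Using this feedback as the fallback, we obtain a safe dual control scheme that requires no prior information. Almost surely, its suboptimality gap is $O(\sqrt{\log\log k/k})$ and its regret is $O(\sqrt{T\log\log T})$. For every realization, its $k$-th policy has cost $O((\log k)^{1+\epsilon})$. The exponent $1$ is optimal for memoryless policies, even when a stabilizer is known.

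## 1 Introduction

A feedback gain learned from noisy data may destabilize the plant, however much data has been collected. Lu and Mo [1] therefore called a learning scheme for Linear-Quadratic Regulation (LQR) *bounded-cost safe* if it never deploys a policy of infinite cost, under any realization of the noise. They obtained safety and almost sure optimality by switching to a known stabilizing gain when the state is large. The refinements in [2, 3, 4] also assume such a gain. Safety during learning thus rests on having already solved the stabilization problem.

This assumption looks indispensable. Under Gaussian noise, any finite data record can come from any plant. A safe scheme without prior knowledge can therefore deploy only policies whose cost is finite on all stabilizable plants at once. One could try to hide a whole adaptive controller in the internal state of a "policy", but safety would then say nothing about what happens when learning stops. The substantive question concerns policies that do not adapt:

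> Can one memoryless, time-invariant policy have finite cost on every stabilizable linear system?

Known results suggest that it cannot. The two plants $x_{k+1}=2x_k\pm u_k$ have no common stabilizing gain. Shakouri, Heidema and van Waarde [5] recently showed that some compact sets of stabilizable plants admit neither a static nonlinear stabilizer nor a dynamic linear one.

We show that the answer is yes as soon as the loop contains randomness, which may come from the controller or from the process noise. Our policy acts as a ratchet. We divide the state space into concentric rings and apply a different candidate gain in the outer part of each. A candidate that stabilizes the true plant creates a barrier, which the state cannot cross outward without a very large disturbance. In the inner part of each ring the input is random. Occasionally a run of these inputs throws the state across all the rings with wrong gains and behind the next barrier, where it stays. Inward crossings are rare, but outward crossings are much rarer.

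The contributions are as follows:

1. We construct an explicit memoryless policy with finite cost on all stabilizable plants (Theorem 1). A variant exponentially stabilizes any compact set of them (Theorem 2).
2. We show that this policy safeguards an uncertified gain at negligible cost (Theorem 3). This gives bounded-cost safe learning without a known stabilizer, with better almost sure rates than those of [1, 4] (Theorem 4).
3. We prove that the resulting trade-off between safety and efficiency has the optimal exponent among memoryless policies (Theorem 5).

Section 2 formulates the problem, Section 3 describes the algorithm, and Section 4 states the results. Section 5 discusses earlier work and Section 6 concludes. The proofs are in the appendix.

## 2 Problem Formulation

Consider the system
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^p. \tag{1}$$
The plant $(A,B)$ is stabilizable, and only $n$ and $p$ are known. In the *Gaussian model*, $x_0\sim\mathcal N(0,X_0)$ and the $w_k\sim\mathcal N(0,W)$ are mutually independent, with $W\succ0$ unknown. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

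A *Markov policy* $\pi$ draws $u_k$ from a distribution that depends only on $x_k$. It has no clock and no internal state. Given weights $Q,R\succ0$, its cost is
$$J^\pi=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{k<T}\left(x_k^\top Qx_k+u_k^\top Ru_k\right).$$
Let $P^*$ be the stabilizing solution of the Riccati equation and let $\Psi=R+B^\top P^*B$. In the Gaussian model, the optimal gain is $K^*=-\Psi^{-1}B^\top P^*A$ and the optimal cost is $J^*=\operatorname{tr}(WP^*)$.

A learning scheme selects a policy $\pi_k$ from the data available at time $k$. The number $J^{\pi_k}$ is the cost of running that policy forever.

**Definition 1** ([1]). A learning scheme is *bounded-cost safe* if $J^{\pi_k}<\infty$ for all $k$ and all realizations of the noise.

We also consider the regret $\mathcal R(T)=\sum_{k<T}(x_k^\top Qx_k+u_k^\top Ru_k)-TJ^*$ along the actual trajectory.

## 3 Algorithm

### 3.1 Safe control policy

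For $j\ge1$, define
$$g_j=2+\log j,\qquad r_1=1,\qquad r_{j+1}=g_j^{4n}r_j,\qquad s_j=r_{j+1}/g_j^2 .$$
Ring $j$ is the set $r_j\le|x|\le r_{j+1}$.

Fix a dense sequence $D_0,D_1,\dots$ in $\mathbb R^{p\times n}$, and let $2^{\nu(j)}$ be the largest power of two dividing $j$. Set $K_j=D_{\nu(j)}$ if $\|D_{\nu(j)}\|\le g_j$, and $K_j=0$ otherwise. Each candidate then recurs periodically among the large rings. Fix also a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

The policy has two parameters: an index $m\ge1$, which sets the *threshold* $M=r_m$, and an arbitrary *primary gain* $K$ with $\|K\|\le g_m$. For $r\le M$, put $G(r)=K$ and $\alpha(r)=0$. For $j\ge m$ and $r_j\le r\le r_{j+1}$, put
$$\begin{aligned}
G(r)&=K_{j-1}+\chi(r/r_j-1)\,(K_j-K_{j-1}),\\
\alpha(r)&=r_{j-1}+\chi(r/r_j)\,(3g_js_j-r_{j-1})-\chi(r/s_j)\,(3g_js_j-r_j).
\end{aligned} \tag{2}$$
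When $j=m$, read $K$ for $K_{j-1}$ and $0$ for $r_{j-1}$. For a *phase* $\varphi\in(\mathbb R/\mathbb Z)^p$, define
$$f^{K,m}(x,\varphi)=G(|x|)\,x+\alpha(|x|)\sin(2\pi\varphi), \tag{3}$$
where the sine acts coordinatewise. This function is $C^\infty$, and it is $O(|x|(\log\log|x|)^{4n-1})$ as $|x|\to\infty$.

The control is $u_k=f^{K,m}(x_k,\varphi_k)$, with the phase chosen in one of two ways.

- **Randomized mode.** The phase $\varphi_k$ is uniform and independent of everything generated before it, including $x_k$. The disturbance $w_k$ may depend arbitrarily on the past and on $(x_k,u_k)$.
- **Deterministic mode.** The phase is $\varphi_k=(|x_k|^2,|x_k|^4,\dots,|x_k|^{2p})$ modulo $1$. For probabilistic statements in this mode, we assume that the conditional law of $w_k$ given the past has a density bounded below by a positive constant on a fixed ball. The Gaussian model satisfies this.

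Both modes are Markov policies. We write $\pi^{K,m,\sigma}$ for the policy that adds an independent exploration noise $\sigma\zeta_k$ to (3), where $\zeta_k\sim\mathcal N(0,I)$ and $\sigma\in[0,1]$.

### 3.2 Parameter inference

Divide time into consecutive epochs $I_0,I_1,\dots$ of lengths $T_i=2^i$, and set
$$\ell_i=\log(i+2),\qquad \sigma_i=(\ell_i/T_i)^{1/4}.$$
As in [1], we estimate $B$ by correlating the state with the exploration noise. Since the plant need not be controllable, we then estimate $A$ by regression:
$$\hat B_i=\frac1{\sigma_iT_i}\sum_{k\in I_i}x_{k+1}\zeta_k^\top,\qquad
\hat A_i=\Big(\sum_{k\in I_i}(x_{k+1}-\hat B_iu_k)x_k^\top\Big)\Big(\sum_{k\in I_i}x_kx_k^\top\Big)^{\dagger}. \tag{4}$$

**Algorithm 1.** Fix $a>1/2$ and either mode. Set $\hat K_0=0$. For $i=0,1,\dots$:

1. Let $m_i$ be the least $m\ge1$ with $r_m\ge i^a$.
2. If $i\ge1$, let $\hat K_i$ be the optimal gain of $(\hat A_{i-1},\hat B_{i-1})$. If that pair is not stabilizable, or the gain has norm above $g_{m_i}$, set $\hat K_i=0$.
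3. Apply $\pi_k=\pi^{\hat K_i,m_i,\sigma_i}$ for $k\in I_i$, and then compute (4).

## 4 Main results

**Theorem 1.** Apply $u_k=f^{K,m}(x_k,\varphi_k)$, in either mode, to any stabilizable plant. Let $\epsilon>0$.

(a) For every disturbance sequence and every phase sequence,
$$|x_k|+|u_k|\le C\max\{M,|x_0|,|w_0|,\dots,|w_{k-1}|\}^{1+\epsilon}.$$
This remains true if $(K,m)$ changes arbitrarily over time, with $M$ the largest threshold used.

(b) If $0<q<q'$, and $\mathbb E|x_0|^{q'}$ and $\sup_k\mathbb E|w_k|^{q'}$ are finite, then
$$\sup_k\mathbb E\left(|x_k|+|u_k|\right)^q\le CM^{q+\epsilon}.$$

The constants do not depend on $K$ or $m$, and they are uniform over compact sets of stabilizable plants. In (b), they depend on the noise and $x_0$ only through the assumed moment and density bounds.

Taking $K=0$ and $m=1$ in deterministic mode answers the question of the introduction.

**Corollary 1.** For each $n$ and $p$ there is a $C^\infty$ map $f:\mathbb R^n\to\mathbb R^p$ with the following property. For every stabilizable $(A,B)$ and every $W\succ0$, the feedback $u_k=f(x_k)$ keeps all moments of the state and input bounded in the Gaussian model. In particular, its cost is finite.

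**Remark 1.** Over the class of all stabilizable plants, superlinear growth of the feedback is necessary, and (b) cannot hold with $q=q'=2$ for any Markov policy (Appendix B). Both restrictions disappear on compact sets.

**Theorem 2.** Let $\Theta$ be a compact set of stabilizable plants. There is a randomized Markov policy with $|u_k|\le C|x_k|$ that has the following properties for every plant in $\Theta$ and every disturbance allowed in randomized mode. For every realization,
$$|x_k|\le C\max\{|x_0|,|w_0|,\dots,|w_{k-1}|\}.$$
For each $q>0$ there are $C_q$ and $\lambda\in(0,1)$, depending only on $q$ and $\Theta$, such that
$$\mathbb E|x_k|^q\le C_q\lambda^k\,\mathbb E|x_0|^q+C_q\sum_{l<k}\lambda^{k-l}\,\mathbb E|w_l|^q .$$

Without disturbances, the origin is therefore Lyapunov stable for every realization, and $x_k\to0$ exponentially almost surely. The obstruction to static feedback found in [5] does not survive randomization.

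The remaining results concern the Gaussian model. Let $J^{K,\sigma}$ be the cost of the linear policy $u=Kx+\sigma\zeta$.

**Theorem 3.** Fix a stabilizable plant, a compact set $\mathcal K$ of gains that stabilize it, and $\epsilon\in(0,1)$. There is $C$ such that, for all $K\in\mathcal K$, all $\sigma\in[0,1]$ and all $m$ with $\|K\|\le g_m$,
$$\big|J^{\pi^{K,m,\sigma}}-J^{K,\sigma}\big|\le C\exp(-M^{2-\epsilon}).$$

**Theorem 4.** Algorithm 1 is bounded-cost safe for every stabilizable plant. For each $\epsilon>0$ there is a deterministic $C$ such that, for every realization and every $k\ge2$,
$$J^{\pi_k}\le C(\log k)^{2a+\epsilon}.$$
Almost surely, $\|\hat A_i-A\|+\|\hat B_i-B\|=O(\sigma_i)$, and
$$J^{\pi_k}-J^*=O\Big(\sqrt{\tfrac{\log\log k}{k}}\Big),\qquad |\mathcal R(T)|=O\big(\sqrt{T\log\log T}\big).$$

By Theorems 1 and 3, a policy can be within $\eta$ of optimal on one plant and have cost at most $(\log(1/\eta))^{1+o(1)}$ on each other stabilizable plant. The exponent cannot be improved.

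**Theorem 5.** Let $(A_1,B_1)$ be stabilizable, with optimal gain $K_1^*$ and optimal cost $J_1^*$. Suppose $A_2+B_2K_1^*$ has spectral radius greater than one. There are $c,\eta_0>0$ such that, for $0<\eta\le\eta_0$, every Markov policy with cost at most $J_1^*+\eta$ on $(A_1,B_1)$ has cost at least
$$c\,\frac{\log(1/\eta)}{\log\log(1/\eta)}$$
on $(A_2,B_2)$.

**Remark 2.** The hypothesis holds for the scalar plants with $A_1=A_2=1/2$, $B_1=1$ and $B_2=1/K_1^*$. Both are stable, so a known stabilizer does not lower the exponent. Moreover, any data record from the first plant is produced by the second under another noise realization. A scheme with Markov policies and a polynomially decaying gap on the first plant thus has worst-case cost at least of order $\log k/\log\log k$ on the second. Theorem 4 approaches this exponent as $a\downarrow1/2$.

**Remark 3.** The constants in our upper bounds are very large, and the state may wait a long time to cross a barrier inward. The theorems determine what safety requires in principle, and we make no claim about practical performance.

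## 5 Related Works

Bounded-cost safety and the use of a growing threshold come from [1]. With a known stabilizer and a dwell-time counter, [2, 3] safeguard an uncertified gain. In particular, [3] obtains cost $O(M^2)$ and a performance loss of order $\exp(-cM^2)$. Theorems 1 and 3 recover these bounds up to $\epsilon$ in the exponents, using neither the stabilizer nor the counter. The comparison with the linear closed loop in the proof of Theorem 3 follows [1, 3].

In simultaneous stabilization, Khargonekar, Poolla and Tannenbaum [6] handled finite families with periodic controllers. Their use of deadbeat control to undo growth caused by wrong controllers is an ancestor of our Lemma 2. Ho-Mock-Qai and Dayawansa [7] obtained non-asymptotic stability of countable families of continuous-time systems by static nonlinear feedback. The idea of placing different stabilizers on nested shells, which underlies Lemma 1, should be credited to them. Invariant sets alone give neither convergence nor finite cost, since unbounded noise eventually crosses them. The new ingredient here is a descent mechanism that works for all plants and preserves the invariant sets.

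The closest recent work is [5]. Besides the impossibility results mentioned above, it stabilizes every compact set of stabilizable plants by nonlinear *dynamic* feedback. The benefit of linear controller memory is studied in [8].

Universal adaptive stabilization goes back to Nussbaum [9] and Mårtensson [10]. Our dense list of candidates follows [10], and the finite list for compact sets follows Fu and Barmish [11]. These controllers keep track of their search in an internal state. Learning methods that need no initial stabilizer, such as [12, 13, 14], give guarantees for the adaptive trajectory, or with high probability for the learned gain. They do not guarantee Definition 1.

With a known stabilizer, Simchowitz and Foster [15] identified $\sqrt T$ as the optimal order of regret up to logarithms. Wang and Janson [16] obtained $O(\sqrt T)$ in probability, and Lu and Mo [4] obtained $\sqrt T\,\mathrm{polylog}(T)$ almost surely. The almost sure suboptimality gap in [1] is $O(k^{-1/2+\epsilon})$.

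## 6 Conclusion

Bounded-cost safe learning is possible for every stabilizable linear system, with no prior knowledge and with memoryless policies. One static feedback replaces the known stabilizer, and it does so without changing the exponent of the trade-off between safety and efficiency. The main open problem is quantitative: how must the cost of the best memoryless policy grow with the dimension and with the size of the uncertainty set?

## Appendix A: Proof of main results

### A.1 Preliminaries for proofs

#### A.1.1 Notations

Fix a compact set $\Theta$ of stabilizable plants. A stable matrix is a strict contraction in some norm, and so are all nearby matrices. By density and compactness, there are therefore $\gamma\in(0,1)$, $\kappa\ge1$ and finitely many candidates with the following property. Each plant in $\Theta$ has one of these candidates, $D=D_\nu$, and a norm $|\cdot|_*$ such that
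$$|x|\le|x|_*\le\kappa|x|,\qquad |(A+BD)x|_*\le(1-\gamma)|x|_* . \tag{5}$$

Fix a plant in $\Theta$, and call $j$ a *barrier index* if $\nu(j)=\nu$. These indices form an arithmetic progression with difference $H=2^{\nu+1}$, and $K_j=D$ for all large ones. Let $j^+\le j+H$ be the first barrier index greater than $j$.

Constants $C,c>0$ may change from line to line, but never depend on $j,m,K$ or time. "Large" means larger than such a constant. We abbreviate $g=g_j$. For large $j$ we have $g_{j+H+3}\le2g$. Since $r_j\ge16^{j-1}$, we also have, for each fixed $C$,
$$\exp(g_j^C)=r_j^{o(1)}\qquad(j\to\infty). \tag{6}$$

Write $f=f^{K,m}$ and $\Phi(x,\varphi)=Ax+Bf(x,\varphi)$. Let $y_k=\Phi(x_k,\varphi_k)$, so that $x_{k+1}=y_k+w_k$. Let $\mathcal F_k$ be generated by all variables up to and including $\varphi_k$, before $w_k$ and $\zeta_k$ are drawn.

An input is *available* at $x$ if it equals $f(x,\varphi)$ for some $\varphi$. A *feasible path* is a disturbance-free trajectory that uses available inputs. Every $u$ with $|u-G(|x|)x|\le\alpha(|x|)$ is available. Thus (2) gives the following properties for $j\ge m$.

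- **(P1)** If $|x|\le r_{j+1}$, then $|f(x,\varphi)|\le g|x|+3\sqrt p\,gs_j$. On this ball, $f$ has Lipschitz constants $Cg^{4n-1}$ in $x$ and $Cgs_j$ in $\varphi$.
- **(P2)** If $2s_j\le|x|\le r_{j+1}$, then $|f(x,\varphi)-K_jx|\le\sqrt p\,r_j$.
- **(P3)** If $2r_j\le|x|\le s_j$, then every $u$ with $|u|\le2gs_j$ is available.
- **(P4)** If $3r_j\le|x|\le s_{j+1}$, then every $u$ with $|u-K_jx|\le r_j$ is available. Also, $Kx$ is available whenever $|x|\le s_m$.

To see (P4), note that $G=K_j$ and $\alpha\ge r_j$ on $[3r_j,2r_{j+1}]$, and that $G=K$ on $[0,2r_m]$. The remaining radii are covered by (P3).

#### A.1.2 Barriers and descending paths

Let $\mathcal E_j=\{x:|x|_*\le r_{j+1}\}$. This set lies between the balls of radii $r_{j+1}/\kappa$ and $r_{j+1}$.

**Lemma 1.** Let $j\ge m$ be a large barrier index. If $x\in\mathcal E_j$ and $|w|\le r_j$, then $\Phi(x,\varphi)+w\in\mathcal E_j$ for every $\varphi$.

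*Proof.* If $|x|\ge2s_j$, then (P2) and (5) give $|\Phi+w|_*\le(1-\gamma)r_{j+1}+Cr_j$. Otherwise, (P1) gives $|\Phi+w|_*\le Cgs_j=Cr_{j+1}/g$. Both bounds are at most $r_{j+1}$ for large $g$. ∎

The next lemma says that, with unconstrained inputs, the state can be kept large and then made small in a single step.

**Lemma 2.** Let $B\ne0$, $x_0\ne0$ and $0<\varepsilon\le\gamma/(2\kappa)$. There is a disturbance-free trajectory of length $T\le C/\varepsilon$ such that $|x_T|\le C\varepsilon|x_0|$ and, for $t<T$,
$$|x_0|\le|x_t|\le C\varepsilon^{1-n}|x_0|,\qquad |u_t|\le C\varepsilon^{1-n}|x_0|/\|B\| .$$

*Proof.* Choose $b$ with $|Bb|=1$ and $|b|=1/\|B\|$. Let $\sum_{t=0}^nc_t\lambda^{n-t}$, with $c_0=1$, be the characteristic polynomial of $A$. Put
$$z_0=0,\qquad z_{t+1}=Az_t+c_tBb\quad(0\le t\le n).$$
Then $|z_1|=1$ and $|z_t|\le C$. By the Cayley–Hamilton theorem, $z_{n+1}=0$.

Let $\mu_t=\min_{1\le i\le t}|z_i|$, and let $h\le n$ be the first positive index with $|z_{h+1}|\le\varepsilon\mu_h$. For $1\le t<h$ we have $\mu_{t+1}\ge\varepsilon\mu_t$. Hence $\mu:=\mu_h\ge\varepsilon^{n-1}$.

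Set $T=h\lceil1/\varepsilon\rceil+1$. Define a reference sequence with $\bar x_0=\bar x_T=0$, in which $\bar x_1,\dots,\bar x_{T-1}$ run periodically through $z_1,\dots,z_h$. Let $\bar u_0=b$. In position $i$ of a period, let $\bar u_t=c_ib$, and add a further $b$ at the end of every period except the last. Then
$$A\bar x_t+B\bar u_t-\bar x_{t+1}\in\{0,z_{h+1}\}.$$

With $\Lambda=4\kappa|x_0|/\mu$, apply $u_t=\Lambda\bar u_t+D(x_t-\Lambda\bar x_t)$. By (5),
$$|x_t-\Lambda\bar x_t|\le\kappa(1-\gamma)^t|x_0|+\kappa\Lambda\varepsilon\mu/\gamma\le3\kappa|x_0| .$$
For $1\le t<T$ we have $4\kappa|x_0|\le|\Lambda\bar x_t|\le C\varepsilon^{1-n}|x_0|$. This proves the bounds on $x_t$. The bound on $u_t$ follows from $|\bar u_t|\le C/\|B\|$ and $\|B\|\le C$. At $t=T$, the first inequality in the last display gives $|x_T|\le C\varepsilon|x_0|$. ∎

We can now cross any large ring inward, whatever gain it carries.

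**Lemma 3.** Let $j\ge m$ be large, and let $\mathcal A_j=\{x:4r_j\le|x|<4r_{j+1}\}$. From every point of $\mathcal A_j$ there is a feasible path of length at most $g^C$ that reaches $\{|x|<4r_j\}$ without leaving $\{|x|\le r_{j+2}\}$.

*Proof.* Throughout, we stop as soon as $|x|<4r_j$.

Suppose first that $\|B\|\le g^{-3/2}$, and use $u=G(|x|)x$. While $|x|\le r_{j+2}$, each step multiplies $|x|_*$ by at most $1-\gamma+Cg^{-1/2}\le1-\gamma/2$. The path therefore stays within radius $4\kappa r_{j+1}\le r_{j+2}$ and stops within $\lceil g\rceil$ steps.

Now suppose that $\|B\|>g^{-3/2}$.

*Step 1: leaving $\mathcal A_j$.* Let $L=\lceil g^{4n+2}\rceil$ and $x_t=(A+BK_j)^tx_0$. By (P4), this path is feasible until it leaves $\mathcal A_j$. If it has not left by time $L$, we replace it by
$$z_t=(1-t/L)x_t+e_t,\qquad e_0=0,\quad e_{t+1}=(A+BD)e_t+x_{t+1}/L .$$
Substitution shows that $(z_t)$ is a trajectory from $x_0$ with inputs $K_jz_t+(D-K_j)e_t$. By (5), $|e_t|\le Cr_{j+1}/L\le Cr_j/g^2$, so $|(D-K_j)e_t|\le r_j$. Hence this path is also feasible until it leaves $\mathcal A_j$. It does leave, because $|z_L|=|e_L|<4r_j$.

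If the exit is inward, we are done. Otherwise, since the last input was within $r_j$ of $K_jx$, the exit point has norm between $4r_{j+1}$ and $Cgr_{j+1}$.

*Step 2: jumping over the outer part of ring $j$.* Apply Lemma 2 from the exit point with $\varepsilon=g^{-4}$. Before the final time,
$$4r_{j+1}\le|x_t|\le Cg^{4n-3}r_{j+1}\le s_{j+1},\qquad |u_t|\le Cg^{4n-3/2}r_{j+1}\le2g_{j+1}s_{j+1}.$$
Here we used $s_{j+1}\ge g^{4n-2}r_{j+1}$. The path is feasible by (P3) for ring $j+1$. Its endpoint has norm at most $Cg^{-3}r_{j+1}=Cs_j/g$.

*Step 3: crossing the inner part.* Apply $u=Dx$. By (5), the state and input remain bounded by $Cs_j/g\le s_j$. By (P3), the path is feasible until it stops, which happens within $\lceil g\rceil$ steps. ∎

Call a set $\mathcal E$ a *target at level $j$* if it has the following two properties.

- **(T1)** It contains the ball $\{|x|\le r_j/g\}$, and it is invariant under all phases and all disturbances with $|w|\le r_j/g$.
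- **(T2)** From every $z_0$ with $|z_0|\le r_{j+H+1}$ there is a feasible path $z_0,\dots,z_T$ with $T\le g^C$, such that $r_j/g\le|z_l|\le r_{j+H+2}$ for $l<T$, and $\mathcal E$ contains the ball of radius $r_j/g$ around $z_T$.

**Lemma 4.** (i) If $j\ge m$ is a large barrier index, then $\mathcal E_j$ is a target at level $j$.

(ii) Suppose $A+BK$ satisfies (5) in a norm $|\cdot|_\circ$, with constants $\kappa_\circ$ and $\gamma_\circ$. If $m$ is large, depending also on these constants, then $\mathcal E_m^\circ=\{x:|x|_\circ\le r_m\}$ is a target at level $m$.

*Proof.* From radius at most $r_{j+H+1}$, at most $H+1$ applications of Lemma 3 lead to $\{|x|<4r_j\}$. Since $5r_j\le r_{j+1}/\kappa$, this and Lemma 1 prove (i).

For (ii), we have $f=Kx$ on $\mathcal E_m^\circ$, which gives (T1). For (T2), first descend to $\{|x|<4r_m\}$, and then apply $u=Kx$. The state stays within radius $4\kappa_\circ r_m\le s_m$, so the path is feasible by (P4). Stop when $|x|<r_m/g$, which takes at most $\lceil g\rceil$ further steps. The set $\mathcal E_m^\circ$ contains the ball of radius $2r_m/g$, so (T2) holds. ∎

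#### A.1.3 The probability of descending

Distances between phases are measured in the maximum norm on the torus.

**Lemma 5.** Let $0<\delta<1/2$, and let $\psi$ be an $\mathcal F_k$-measurable phase. Then
$$\mathbb P\big(\operatorname{dist}(\varphi_{k+1},\psi)\le\delta\mid\mathcal F_k\big)\ge(c\delta)^p .$$
This always holds in randomized mode. In deterministic mode it holds on the event $\{|y_k|\ge C/\delta\}$.

*Proof.* The randomized case is immediate. In deterministic mode, $x_{k+1}$ has conditional density at least $c$ on a ball of fixed radius $2b\le1$, whose center $z$ satisfies $|z-y_k|\le C$. For $r\in I=[|z|,|z|+b]$, this ball contains every point of the sphere $\{|x|=r\}$ within distance $b$ of $rz/|z|$. Hence $|x_{k+1}|$ has conditional density at least $c$ on $I$.

On $I$, the derivative of $r^{2l}$ is within constant factors of $|z|^{2l-1}$. Consider a subinterval $I'$ of length at least $C|z|^{1-2l}$, so that $r^{2l}$ runs through at least two periods on it. The set of $r\in I'$ for which $r^{2l}$ is within $\delta$ of $\psi_l$ modulo $1$ contains disjoint intervals of total length at least $c\delta|I'|$, each of length at least $c\delta|z|^{1-2l}$. Since $\delta|z|^2$ is large, each is long enough to repeat the argument for $l+1$.

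Start with $I'=I$ and proceed through $l=1,\dots,p$. All $p$ conditions then hold on a subset of $I$ of measure at least $(c\delta)^p$. ∎

**Lemma 6.** For a suitable $C$, let $N_j=\lceil\exp(g_j^C)\rceil$. Let $\mathcal E$ be a target at a large level $j\ge m$, and call $w_k$ *small* if $|w_k|\le r_j/N_j$. On the event $\{x_t\in\mathcal E_{j^+}\}$, for every $L\ge0$,
$$\mathbb P\big(x_{t+L}\notin\mathcal E,\text{ and }w_t,\dots,w_{t+L-1}\text{ are small}\mid\mathcal F_t\big)\le(1-1/N_j)^{\lfloor L/N_j\rfloor}.$$

*Proof.* Both $\mathcal E$ and $\mathcal E_{j^+}$ are invariant under small disturbances. By successive conditioning, it suffices to treat $L=N_j$.

Let $\delta=\exp(-g^{C_1})$, with $C_1$ chosen below. By Lemma 1, $|y_t|\le r_{j+H+1}$. Fix a finite $\delta r_j$-net of this ball, and for each net point fix a path as in (T2). Let $z_0$ be a net point nearest to $y_t$. Write its path as $z_{l+1}=\Phi(z_l,\psi_l)$ for $l<T$. These choices are $\mathcal F_t$-measurable.

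Suppose that the disturbances are at most $\delta r_j$ and that each $\varphi_{t+1+l}$ is within $\delta$ of $\psi_l$. By (P1) on the ball of radius $r_{j+H+3}$, the errors $e_l=|y_{t+l}-z_l|$ satisfy
$$e_0\le\delta r_j,\qquad e_{l+1}\le g^C(e_l+\delta r_j)$$
as long as $e_l\le r_j$. Since $T\le g^C$, we can choose $C_1$ so that $e_l+\delta r_j\le r_j/(2g)$ for all $l\le T$. In that case $x_{t+1+T}\in\mathcal E$. For $l<T$ we also get $|y_{t+l}|\ge r_j/(2g)$, and this uses only the disturbances and phases in $\mathcal F_{t+l}$.

Choose the exponent in $N_j$ so that $N_j\ge\max\{T+1,\,1/\delta,\,(c\delta)^{-pT}\}$ for all these paths. For $l<T$, let $S_l$ be the event that either $\varphi_{t+1+l}$ is within $\delta$ of $\psi_l$, or one of $w_t,\dots,w_{t+l-1}$ is not small.

On $S_0\cap\dots\cap S_{l-1}$, we claim that $\mathbb P(S_l\mid\mathcal F_{t+l})\ge(c\delta)^p$. If an earlier disturbance was not small, the probability is one. Otherwise all earlier phases were accurate, and Lemma 5 applies. Its additional condition in deterministic mode holds because $r_j/(2g)\ge C/\delta$ by (6).

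Thus all the $S_l$ occur with conditional probability at least $1/N_j$. When they do, either some disturbance in the block is not small, or $x_{t+N_j}\in\mathcal E$. ∎

**Lemma 7.** Let $\tau(s)=\max\{\mathbb P(|x_0|>s),\,\sup_k\mathbb P(|w_k|>s)\}$. For any positive integers $d_i$, set
$$\varepsilon_i=(d_iN_i^2+1)\,\tau(r_i/N_i)+e^{-d_i}.$$
If $\mathcal E$ is a target at a large level $j\ge m$, then $\sup_k\mathbb P(x_k\notin\mathcal E)\le\sum_{i\ge j}\varepsilon_i$.

*Proof.* Let $L=d_jN_j^2$. For $k<L$, (T1) and a union bound over $x_0,w_0,\dots,w_{k-1}$ give $\mathbb P(x_k\notin\mathcal E)\le\varepsilon_j$. For $k\ge L$, Lemma 6 and a union bound give
$$\mathbb P(x_k\notin\mathcal E)\le\varepsilon_j+\mathbb P(x_{k-L}\notin\mathcal E_{j^+}).$$
The set $\mathcal E_{j^+}$ is a target at level $j^+>j$, so we can repeat the argument. The time index decreases at each repetition, so the recursion terminates. ∎

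### A.2 Proof of Theorem 1

By (P1) and (6), $|x|+|f(x,\varphi)|\le r_j^{1+o(1)}$ on $\mathcal E_j$ for $j\ge m$. Also, $r_{j+H}=r_j^{1+o(1)}$.

(a) Let $s\ge1$ be the maximum in the statement, and let $j$ be the first large barrier index with $r_j\ge s$. Then $r_j\le Cs^{1+\epsilon/2}$, and $j\ge m$ for every $m$ used. We have $x_0\in\mathcal E_j$, so Lemma 1 gives $x_k\in\mathcal E_j$. This proves (a).

(b) Markov's inequality gives $\tau(s)\le Cs^{-q'}$. Take $d_i=\lceil q'\log r_i\rceil$ in Lemma 7. By (6), $\varepsilon_i\le r_i^{-q'+o(1)}$. Since $r_{i+1}\ge16r_i$, every large barrier index $i\ge m$ satisfies
$$\sup_k\mathbb P(x_k\notin\mathcal E_i)\le r_i^{-q'+o(1)}.$$
Let $j$ be the first such index. Decomposing according to the first barrier set that contains $x_k$ gives
$$\mathbb E(|x_k|+|u_k|)^q\le r_j^{q+o(1)}+\sum_{i\ge j}r_{i+H}^{q+o(1)}\,r_i^{-q'+o(1)}\le CM^{q+\epsilon}. \qquad∎$$

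### A.3 Proof of Theorem 2

We use a scale-periodic version of the policy. Relabel the finitely many candidates in (5) as $D_0,\dots,D_{H-1}$. For all $j\in\mathbb Z$, put
$$g_j=g,\qquad r_j=g^{4nj},\qquad s_j=r_{j+1}/g^2,\qquad K_j=D_{j\bmod H}.$$
Define $f$ by (2) and (3) on all rings, set $f(0,\varphi)=0$, and use randomized mode. The barrier indices are now the residue class of the plant's candidate.

Properties (P1)–(P4) hold on every ring, omitting the statement about $K$. Lemmas 1–3, Lemma 4(i), and the randomized cases of Lemmas 5 and 6 used only that $g$ is large and $g_{j+H+3}\le2g$. We can therefore fix $g$ so that they hold for all $j\in\mathbb Z$ and all plants in $\Theta$, with $N_j=N$ constant. From now on, constants may depend on $g$. In particular, $|f(x,\varphi)|\le C|x|$.

Let
$$V(x)=\inf\{r_{j+1}:j\text{ is a barrier index and }x\in\mathcal E_j\}.$$
Then $|x|\le V(x)\le C|x|$. Lemma 1 gives, for all $L\ge1$,
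$$V(x_{t+L})\le\max\Big\{V(x_t),\ C\max_{t\le l<t+L}|w_l|\Big\}. \tag{7}$$
This proves the bound for every realization.

Put $\omega=\max_{t\le l<t+N}|w_l|$. If $x_t\ne0$, then $V(x_t)=r_{j+H+1}$ for some barrier index $j$. By Lemma 6, with conditional probability at least $1/N$, either $x_{t+N}\in\mathcal E_j$ or $\omega>r_j/N$. In the first case, $V(x_{t+N})\le V(x_t)/2$. In the second, (7) gives $V(x_{t+N})\le C\omega$. Using (7) in all other cases, we obtain
$$\mathbb EV(x_{t+N})^q\le\Big(1-\frac{1-2^{-q}}N\Big)\mathbb EV(x_t)^q+C\sum_{t\le l<t+N}\mathbb E|w_l|^q .$$
Iterate over blocks of length $N$, and apply (7) to the last incomplete block. ∎

### A.4 Proof of Theorem 3

Treat $\tilde w_k=w_k+\sigma B\zeta_k$ as the disturbance. Its covariance lies between $W$ and $W+BB^\top$. The density condition and the bound $\tau(s)\le Ce^{-cs^2}$ therefore hold uniformly in $\sigma$. By Theorem 1(b), it suffices to consider large $m$.

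By compactness, Lemma 4(ii) applies uniformly to $K\in\mathcal K$. Lemma 7 with $d_i=\lceil r_i^2\rceil$, together with (6), gives
$$\sup_k\mathbb P(|x_k|>M)\le\sup_k\mathbb P(x_k\notin\mathcal E_m^\circ)\le\exp(-M^{2-o(1)}).$$
Let $v_k=f(x_k,\varphi_k)-Kx_k$. It vanishes when $|x_k|\le M$, and Theorem 1(b) gives $\mathbb E|v_k|^4\le CM^5$. By the Cauchy–Schwarz inequality,
$$\bar v:=\sup_k(\mathbb E|v_k|^2)^{1/2}\le\exp(-M^{2-o(1)}).$$

Let $(\bar x_k,\bar u_k)$ be the trajectory of the linear policy under the same initial state and noise. Then
$$x_k-\bar x_k=\sum_{l<k}(A+BK)^{k-1-l}Bv_l,\qquad u_k-\bar u_k=K(x_k-\bar x_k)+v_k .$$
Both differences have $L^2$ norm at most $C\bar v$, while $(\bar x_k,\bar u_k)$ is bounded in $L^2$. The expected stage costs therefore differ by at most $C(\bar v+\bar v^2)$. ∎

### A.5 Proof of Theorem 4

The thresholds satisfy $M_i:=r_{m_i}=i^{a+o(1)}$. Theorem 1(b), applied with the disturbance $\tilde w_k=w_k+\sigma_iB\zeta_k$, gives $J^{\pi_k}\le CM_i^{2+\epsilon}$ for $k\in I_i$, whatever the value of $\hat K_i$. Since $\epsilon$ is arbitrary, this proves the safety claims. The remaining asymptotic statements hold almost surely.

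*Step 1: a preliminary bound.* Gaussian tails and the Borel–Cantelli lemma give $\max_{l\le k}(|w_l|+|\zeta_l|)=O(\sqrt{\log k})$. Since $a>1/2$, Lemma 1 shows that $x_k\in\mathcal E_{m_i^+}$ for $k\in I_i$ and all large $i$. In particular, $|x_k|+|u_k|=O(i^{2a})$ on $I_i$.

*Step 2: estimation.* Let $\xi_k$ be standard normal and independent of the past, and let $h_k$ be predictable. The maximal inequality for the exponential martingale gives
$$\mathbb P\Big(\max_t\Big|\sum_{k\in I_i,\,k\le t}h_k\xi_k\Big|\ge2\sqrt{V\ell_i},\ \sum_{k\in I_i}h_k^2\le V\Big)\le\frac2{(i+2)^2}.$$
Apply Borel–Cantelli to each integer multiple of a deterministic sequence $V_i$. We obtain
$$\sum_{k\in I_i}h_k^2=O(V_i)\quad\Longrightarrow\quad\max_t\Big|\sum_{k\in I_i,\,k\le t}h_k\xi_k\Big|=O(\sqrt{V_i\ell_i}). \tag{8}$$
We use (8) entrywise. Since $w_k$ and $\zeta_k$ are independent, either may be revealed first.

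Suppose that $\sum_{I_i}(|x_k|^2+|u_k|^2)=O(V_i)$, where $T_i\le V_i=O(i^CT_i)$. From (4),
$$\hat B_i-B=B\Big(\frac1{T_i}\sum_{I_i}\zeta_k\zeta_k^\top-I\Big)+\frac1{\sigma_iT_i}\sum_{I_i}(y_k+w_k)\zeta_k^\top .$$
The first term is $O(\sigma_i^2)$ by the law of the iterated logarithm. The second is $O(\sigma_i\sqrt{V_i/T_i})$ by (8).

Let $X_i=\sum_{I_i}x_kx_k^\top$ and $h_k=Ax_k+Bu_k$. Sum the inequality
$$x_{k+1}x_{k+1}^\top\succeq w_kw_k^\top+h_kw_k^\top+w_kh_k^\top$$
over all indices of $I_i$ except the last. By (8) and the strong law of large numbers, $X_i\succeq T_iW/2$ eventually. Hence
$$\hat A_i-A=\Big((B-\hat B_i)\sum_{I_i}u_kx_k^\top+\sum_{I_i}w_kx_k^\top\Big)X_i^{-1}.$$
One more application of (8) gives
$$\|\hat A_i-A\|+\|\hat B_i-B\|=O\big((V_i/T_i)^{3/2}\sigma_i\big). \tag{9}$$

By Step 1, we may take $V_i=(i+1)^{4a}T_i$, so the estimates are consistent. The stabilizable pairs form an open set, on which the optimal gain is locally Lipschitz (see [15]). Since $g_{m_i}\to\infty$, it follows that $\hat K_i\to K^*$.

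*Step 3: the safeguard is eventually inactive.* Choose a closed ball $\mathcal K$ around $K^*$ on which the hypothesis of Lemma 4(ii) holds with a single norm $|\cdot|_\circ$. By Steps 1 and 2 and by (6), the following hold for all large $i$:

- $\hat K_i\in\mathcal K$;
- epoch $i$ starts in $\mathcal E_{m_i^+}$;
- $|\tilde w_k|\le M_i/N_{m_i}=i^{a+o(1)}$ throughout epoch $i$.

By Lemma 6, the probability that these three conditions hold and epoch $i+1$ starts outside $\mathcal E_{m_i}^\circ$ is at most $\exp(-\lfloor T_i/N_{m_i}^2\rfloor)$. This is summable, because $N_{m_i}=i^{o(1)}$. The sets $\mathcal E_{m_i}^\circ$ are increasing, so Borel–Cantelli and (T1) show that $x_k\in\mathcal E_{m_i}^\circ$ throughout every late epoch. On those epochs, $u_k=\hat K_ix_k+\sigma_i\zeta_k$.

*Step 4: rates.* Eventually $|x_{k+1}|_\circ\le(1-\gamma_\circ)|x_k|_\circ+|\tilde w_k|_\circ$. Therefore
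$$|x_k|=O(\sqrt{\log k}),\qquad\sum_{k<T}(|x_k|^2+|u_k|^2)=O(T).$$
We can now take $V_i=T_i$ in (9). This proves the estimation rate and gives $\|\hat K_i-K^*\|=O(\sigma_i)$.

For a stabilizing $K$, let $P_K$ solve $P_K=Q+K^\top RK+(A+BK)^\top P_K(A+BK)$. Then
$$J^{K,\sigma}=\operatorname{tr}\big((W+\sigma^2BB^\top)P_K\big)+\sigma^2\operatorname{tr}R .$$
The matrix $P_K$ is smooth in $K$, and $K^*$ minimizes $J^{K,0}$. Hence $J^{\hat K_i,\sigma_i}-J^*=O(\sigma_i^2)$. Apply Theorem 3 with $a(2-\epsilon)>1$. The safeguard then adds only $o(\sigma_i^2)$, which proves the bound on the suboptimality gap.

Finally, put $v_k=u_k-K^*x_k$. Completing the square with the Riccati equation gives
$$\begin{aligned}
\mathcal R(T)={}&\sum_{k<T}v_k^\top\Psi v_k+\sum_{k<T}(w_k^\top P^*w_k-J^*)+2\sum_{k<T}w_k^\top P^*(Ax_k+Bu_k)\\
&+x_0^\top P^*x_0-x_T^\top P^*x_T .
\end{aligned} \tag{10}$$
Epoch $i$ contributes $O(\sigma_i^2T_i)=O(\sqrt{T_i\ell_i})$ to the first sum. By (8), it contributes the same order to the third. The second sum obeys the law of the iterated logarithm, and the boundary terms are $O(\log T)$. Summing over epochs completes the proof. ∎

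### A.6 Proof of Theorem 5

Constants here depend on the two plants, the weights and the noise, but not on the policy or on $\eta\le1$. Let $v_k=u_k-K_1^*x_k$ and $\Delta(x)=\mathbb E[|v_k|^2\mid x_k=x]$. Because the policy is Markov, $\Delta$ is the same function at all times and on both plants.

*The first plant.* The cost is finite, so $\mathbb E|x_T|^2$ is bounded along a subsequence of horizons. Taking expectations in (10) along this subsequence gives
$$\limsup\frac1T\sum_{k<T}\mathbb E\Delta(x_k)\le C\eta .$$
The time average of $\mathbb E|A_1x_k+B_1u_k|^2$ is eventually at most $C$. By Markov's inequality, the time-averaged law of $A_1x_k+B_1u_k$ gives mass at least $1/2$ to a fixed ball. After convolution with the noise, the time-averaged law of the state dominates the density $ce^{-C_1|x|^2}$. With $M^2=\log(1/\eta)/(2C_1)$, it follows that
$$\int_{|x|\le M}\Delta(x)\,dx\le C\eta e^{C_1M^2}=C\sqrt\eta . \tag{11}$$

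*The second plant.* For $k\ge1$, the density of $x_k$ is bounded by the maximum of the noise density. Thus (11) gives $\mathbb E[|v_k|\mathbf 1_{\{|x_k|\le M\}}]\le C\eta^{1/4}$.

Let $F=A_2+B_2K_1^*$. Its spectral radius exceeds one, so there is $L\le C\log M$ such that some one-dimensional orthogonal projection of $F^{L-1}w_k$ has standard deviation at least $8M$. Set
$$Y=F^Lx_k+\sum_{l<L}F^{L-1-l}w_{k+l},\qquad Z=\sum_{l<L}F^{L-1-l}B_2v_{k+l}\mathbf 1_{\{|x_{k+l}|\le M\}} .$$
The term $F^{L-1}w_k$ is independent of the rest of $Y$. Therefore
$$\mathbb P(|Y|\le2M)\le\frac{4M}{8M\sqrt{2\pi}}<\frac14 .$$
Also, $\mathbb E|Z|\le M^C\eta^{1/4}$, so $\mathbb P(|Z|>M)\le1/4$ for small $\eta$.

If $|x_k|,\dots,|x_{k+L}|$ are all at most $M$, then $x_{k+L}=Y+Z$, so either $|Y|\le2M$ or $|Z|>M$. This has probability at most $1/2$. Hence $\sum_{l=0}^L\mathbb E|x_{k+l}|^2\ge M^2/2$ for every $k\ge1$. The cost on the second plant is therefore at least
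$$\frac{\lambda_{\min}(Q)M^2}{2(L+1)}\ge c\,\frac{\log(1/\eta)}{\log\log(1/\eta)}. \qquad∎$$

## Appendix B: Two limits of universal memoryless feedback

This appendix proves the claims of Remark 1. Let $n=p=1$, and suppose a Markov policy has finite cost on every stabilizable plant under standard Gaussian noise. Put
$$h(x)=\frac{\mathbb E[u^2\mid x]}{1+x^2}.$$

*The feedback must grow superlinearly.* Suppose $h\le L^2$ almost everywhere, and take $A=2L+2$ and $B=1$. For $k\ge1$, the state has a density and $\|x_k\|_{L^2}\ge1$. Hence $\|u_k\|_{L^2}\le2L\|x_k\|_{L^2}$, and so $\|x_{k+1}\|_{L^2}\ge2\|x_k\|_{L^2}$. This contradicts finite cost. Thus $h$ is not essentially bounded.

*Two moments of the noise are not enough.* Since $h$ is not essentially bounded, there is an integrable $\psi\ge0$ with $\int h\psi=\infty$. Let the $w_k$ be independent, with density proportional to $(\psi(x)+\psi(-x))/(1+x^2)$. They have mean zero and finite variance. On the stabilizable plant $A=B=0$, we have $x_{k+1}=w_k$, and therefore $\mathbb Eu_k^2=\infty$ for every $k\ge1$. ∎
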